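\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\IT}{\mathrm{IT}}
\DeclareMathOperator{\cond}{cond}

\title{On the worst-case complexity of fast greedy block Kaczmarz methods with $p$-norm row selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fast greedy block Kaczmarz method divides each residual by the $p$-norm of its row and selects rows by a threshold $\eta\in(0,1]$. For fixed $p\in[1,\infty)$, $p\neq2$, its worst-case number of iterations per digit is shown to be of exact order $\kappa^2(1+\eta^{2/p}mn^{|1-2/p|})$. The worst case is taken over $m\times n$ matrices of full row rank with unit rows and condition number at most $\kappa$, where $n$ is polynomially bounded in $m$ and $\kappa$ is bounded away from one. Thus, for fixed $\eta$, the choice $p=1$ can need order $n^2$ iterations per digit on a nearly orthogonal square system for which $p=2$ needs $O(n)$. A second example shows that tuning a constant $\eta$ over $[\eta_0,1]$ lowers the worst-case cost of halving the error on well-conditioned systems of this class by at most a factor $m^{o(1)}$, compared with $\eta=\eta_0$.
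\end{abstract}

\section{Introduction}\label{sec1}
We are concerned with a consistent linear system
\begin{equation}\label{system}
Ax=b,\qquad A\in\R^{m\times n},\quad b\in\R^m,
\end{equation}
with nonzero rows $a_1^T,\dots,a_m^T$ and least-norm solution $x_*=A^\dagger b$. With the residual $r_k=b-Ax_k$, the method of Kaczmarz \cite{K} reads
\[
x_{k+1}=x_k+\frac{r_k^{(i_k)}}{\|a_{i_k}\|_2^2}\,a_{i_k},
\]
where $i_k$ runs through the rows cyclically. Strohmer and Vershynin \cite{SV} obtained an expected linear rate for randomly drawn rows, and Bai and Wu \cite{BW} restricted the draw to rows with large residuals.

Block methods project onto several equations at once; see Elfving \cite{E} and Needell and Tropp \cite{NT}. Niu and Zheng \cite{NZ} formed the block from all hyperplanes whose distance to the iterate is at least a given fraction of the largest distance. Necoara \cite{N} studied averaged updates, which need no pseudoinverse, and Chen and Huang \cite{CH} used such an update with a deterministic greedy block. The fast greedy block Kaczmarz (FGBK) method of Xiao, Yin and Zheng \cite{XYZ} adds a new parameter: it ranks the rows by $|r_k^{(i)}|/\|a_i\|_p$ for an arbitrary $p\ge1$. Their experiments suggest that a small $p$ may be faster.

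For unit rows, that is, rows of Euclidean norm one, the $p$-norms differ by a factor of at most
\[
W=n^{|1/p-1/2|},
\]
and a one-step analysis of FGBK loses $W^2$. It is not clear that this loss can persist over a whole run, particularly when the rows are nearly orthonormal. Nutini et al.\ \cite{Nu} met a similar dependence on row norms for the maximum residual rule, and showed by a multi-step analysis that the one-step bound can be pessimistic when many rows are orthogonal. Tight bounds for the cyclic method were recently given by Yu and Diakonikolas \cite{YD}. We know of no published lower bound that captures the effect of $p$.

In this work, we show that the whole loss can persist. Fix $p\ne2$, an integer $\nu\ge1$ and $\kappa_0>1$, and let $2\le m\le n\le m^\nu$ and $\kappa\ge\kappa_0$. Over matrices of full row rank with unit rows and condition number at most $\kappa$, the largest number of iterations that FGBK with greedy parameter $\eta$ needs to reduce the error by a factor $\varepsilon\le1/2$ is
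\begin{equation}\label{main}
\Theta\Big(\kappa^2\big(1+\eta^{2/p}\,m\,n^{|1-2/p|}\big)\ln\frac1\varepsilon\Big),
\end{equation}
with constants depending only on $p$, $\nu$ and $\kappa_0$. The upper bound is a short argument, and the main contribution is the lower bound. Since $\eta$ is tuned to each test problem in \cite{XYZ}, we also construct a single system of this class, with condition number at most $\kappa_0$, on which every constant $\eta\in[\eta_0,1]$ needs at least $\eta_0^{2/p}m^{1-o(1)}n^{|1-2/p|}$ iterations to halve the error. Both lower bounds remain true if the averaged update is replaced by the exact block projection.

Section \ref{sec2} recalls the method and proves the upper bound. The examples are constructed in Section \ref{sec3}, and Section \ref{sec4} concludes.

\section{The fast greedy block Kaczmarz method}\label{sec2}
In this section, we state the method, bound its rate and compare the bound with that of \cite{XYZ}. Throughout, $e_i$ is the $i$-th coordinate vector, $\sigma_{\min}(A)$ is the smallest nonzero singular value, $\cond(A)=\sigma_{\max}(A)/\sigma_{\min}(A)$, and
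\[
\theta=\eta^{1/p}.
\]
We write $\IT(\varepsilon)$ for the least $k$ with $\|x_k-x_*\|_2\le\varepsilon\|x_0-x_*\|_2$.

\begin{algorithm}[!htbp]
\caption{The FGBK method \cite{XYZ}}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $x_0$, $\eta\in(0,1]$ and $p\in[1,\infty)$
\For{$k=0,1,2,\dots$, as long as $r_k\neq0$,}
\State $\tau_k=\big\{i:\ |r_k^{(i)}|/\|a_i\|_p\ge\theta\max_j|r_k^{(j)}|/\|a_j\|_p\big\}$
\State $\xi_k=\sum_{i\in\tau_k}r_k^{(i)}e_i$
\State $x_{k+1}=x_k+\big(\xi_k^Tr_k/\|A^T\xi_k\|_2^2\big)A^T\xi_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let $x_0$ lie in the range of $A^T$, let $\cond(A)\le\kappa$, and put $W_A=\max_i\|a_i\|_p/\min_i\|a_i\|_p$. Then Algorithm \ref{alg} applied to \eqref{system} satisfies
\[
\|x_{k+1}-x_*\|_2^2\le\Big(1-\frac1{\kappa^2(1+\theta^2mW_A^2)}\Big)\|x_k-x_*\|_2^2.
\]
In particular, if $A$ has unit rows and $0<\varepsilon<1$, then
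\begin{equation}\label{ITupper}
\IT(\varepsilon)\le\Big\lceil2\kappa^2\big(1+\eta^{2/p}mn^{|1-2/p|}\big)\ln\frac1\varepsilon\Big\rceil.
\end{equation}
\end{theorem}

\begin{proof}
As observed in \cite{XYZ}, a step projects the error onto the orthogonal complement of $A^T\xi_k$. Since $\xi_k^Tr_k=\|\xi_k\|_2^2$, this gives
\[
\|x_k-x_*\|_2^2-\|x_{k+1}-x_*\|_2^2=\frac{\|\xi_k\|_2^4}{\|A^T\xi_k\|_2^2}\ge\frac{\|\xi_k\|_2^2}{\sigma_{\max}^2(A)}.
\]
An index $j$ attaining the maximum in Algorithm \ref{alg} belongs to $\tau_k$. Hence $|r_k^{(i)}|\le\theta W_A|r_k^{(j)}|\le\theta W_A\|\xi_k\|_2$ for $i\notin\tau_k$, and
\[
\sigma_{\min}^2(A)\|x_k-x_*\|_2^2\le\|r_k\|_2^2\le(1+\theta^2mW_A^2)\|\xi_k\|_2^2.
\]
The two displays prove the first claim. For unit rows, $W_A\le W$.
\end{proof}

The factor stated in Theorem 2.1 of the arXiv version of \cite{XYZ} is
\begin{equation}\label{old}
1-\frac{\eta^{2/p}\sum_{i\in\tau_k}\|a_i\|_p^2}{\sum_{i\notin\tau_{k-1}}\|a_i\|_p^2}\cdot\frac{\sigma_{\min}^2(A)}{\sigma_{\max}^2(A_{\tau_k})},
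\end{equation}
where $A_{\tau_k}$ consists of the selected rows. It needs a correction, because an averaged step need not annihilate the residuals on $\tau_{k-1}$. For $A=\operatorname{diag}(1,2,1)$, $\eta=1$ and $x_0-x_*=(1,1,0)^T$, one has $\tau_0=\{1,2\}$ and $\tau_1=\{1\}$. Then \eqref{old} is zero at $k=1$, although $x_2-x_*=(0,-3/17,0)^T$.

The argument of \cite{XYZ} is valid if the sum in the denominator runs over all rows. For unit rows it then gives $O(\kappa^2\eta^{-2/p}mW^2)$ iterations per digit. Theorem \ref{upper} improves the dependence on $\eta$, and the next section shows that, in the setting of \eqref{main}, only a constant factor is left to gain.

\section{Worst-case examples}\label{sec3}
In this section, $p\in[1,\infty)$ is different from $2$. We first show that the $p$-norms of the rows can be treated as almost free weights. We then build a nearly orthonormal system that removes certain errors exactly, but only after many steps, and use it in two examples. The general plan of prescribing a trajectory and fitting the vectors to it is familiar from lower bounds for matching pursuit; see Klusowski and Siegel \cite{KS} and the references there.

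\subsection{Weighted systems}
A \emph{weighted system} of size $R$ is a nonsingular matrix $B\in\R^{R\times R}$ with unit rows $a_i^T$, together with weights $w_i=w(a_i)$ such that
\begin{equation}\label{adm}
w_i\ge1,\qquad\|a_i\|_1\le2w_i.
\end{equation}
At a point $y\ne0$, the \emph{score} of $a_i$ is $|a_i^Ty|/w_i$. We denote the largest score by $\mu(y)$ and call $\theta\mu(y)$ the \emph{threshold}. The \emph{block} $\tau$ consists of the rows whose scores are at least the threshold, and the next iterate is
\[
y-\frac{d^Ty}{\|d\|_2^2}\,d,\qquad d=\sum_{i\in\tau}(a_i^Ty)a_i.
\]
This step commutes with multiplication by nonzero scalars and does not increase $\|y\|_2$. If the rows of the block are orthonormal, the next iterate is $y-d$, which is also the exact block projection.

\begin{lemma}\label{real}
Let $m\le n$ and $W\ge30$. Let $B$ be a weighted system of size $R$ with weights at most $\bar w$, and suppose that
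\begin{equation}\label{budget}
R\big(1+\bar w^2/W^2\big)\le m/2700.
\end{equation}
Then there are $A\in\R^{m\times n}$ of full row rank with unit rows and $\cond(A)=\cond(B)$, and a linear isometry $U$ from $\R^R$ into the range of $A^T$, with the following property. For every $\theta\in(0,1]$ and every run $y_0,y_1,\dots$ of the weighted iteration, FGBK with $x_0=0$ and $b=-AUy_0$ satisfies $x_k-x_*=Uy_k$. Orthonormal blocks of $B$ correspond to orthonormal blocks of $A$.
\end{lemma}

\begin{proof}
We first split heavy rows into lighter ones. Put
\[
V=W/15,\qquad g_i=\lceil w_i^2/V^2\rceil,\qquad w_i'=w_i/\sqrt{g_i},\qquad G=\sum_ig_i.
\]
Since $V\ge2$, we have $1\le w_i'\le V$, and \eqref{budget} gives $R\le G\le m/12$. Index the coordinates of $\R^G$ by the pairs $(i,l)$ with $1\le l\le g_i$, and define
\[
c_{il}=\Big(\frac{a_i}{\sqrt{g_i}},\ e_{il}-\frac1{g_i}\sum_{l'}e_{il'}\Big)\in\R^R\oplus\R^G.
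\]
For fixed $i$, these vectors are orthonormal and their sum is $\sqrt{g_i}\,a_i$. By \eqref{adm}, $\|c_{il}\|_1\le2w_i'+2\le4w_i'$.

Next we adjust the $p$-norms. Let $n_0$ be the power of two in $(n/6,n/3]$, so that $R+G\le n_0$. Let $H$ be an orthogonal matrix of order $n_0$ with entries $\pm n_0^{-1/2}$. Denote by $\chi$ and $\chi'$ the smaller and the larger of $1$ and $n_0^{1/p-1/2}$. Then $\chi'/\chi\ge W/\sqrt6\ge5V$.

Reserve three disjoint groups of $n_0$ coordinates in $\R^n$. Let $U$ map $\R^{R+G}$ into the first group by padding with zeros and, if $p>2$, multiplying by $H$. Every column of $U$ has $p$-norm $\chi$, so $\|Uc_{il}\|_p\le4\chi w_i'$. In the other two groups put
\[
d_{il}=(\cos\psi_{il}\;e_{il},\ \sin\psi_{il}\;He_{il}),
\]
where $e_{il}$ is padded to length $n_0$. These vectors are orthonormal for any angles. At the two ends of $0\le\psi_{il}\le\pi/2$, the norm $\|d_{il}\|_p$ takes the values $\chi$ and $\chi'$. Hence $\|Uc_{il}\pm d_{il}\|_p$, which does not depend on the sign, is at most $5\chi w_i'$ at one end and at least $\chi'\ge5\chi w_i'$ at the other. Choose $\psi_{il}$ so that it equals $5\chi w_i'$.

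The $i$-th class of rows of $A$ consists of the $2g_i$ orthonormal vectors $(Uc_{il}\pm d_{il})/\sqrt2$. Their sum is $\sqrt{2g_i}\,Ua_i$, so $U\R^R$ lies in the range of $A^T$. Complete $A$ by $m-2G$ orthonormal rows orthogonal to all classes. If the columns of $P\in\R^{m\times R}$ are the normalized indicator vectors of the classes, then
\[
AA^T=I+P(BB^T-I)P^T,\qquad P^TP=I.
\]
Thus the singular values of $A$ are those of $B$ together with ones. As $B$ has unit rows, $\sigma_{\min}(B)\le1\le\sigma_{\max}(B)$, and the condition numbers agree.

Finally, let $y\in\R^R$. Each row of class $i$ has inner product $a_i^Ty/\sqrt{2g_i}$ with $Uy$ and has $p$-norm $5\chi w_i/\sqrt{2g_i}$. The completing rows are orthogonal to $Uy$. At the error $Uy$, FGBK therefore selects exactly the classes $i\in\tau$, and its direction is $-Ud$. The claim follows by induction on $k$.
\end{proof}

\subsection{Delay systems}
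Let $N\ge1$ be a power of two, $0<\delta\le1/10$, $0<\vartheta\le1$ and $\lambda=2^{-1/N}$. The next construction is recursive. Each projection onto a new row $u_t$ passes a small error to a system of lighter rows, and the last step of that system sets the threshold so that $u_{t+1}$ is the only new row admitted.

\begin{lemma}\label{delay}
For each integer $L\ge0$ there are an integer $D\ge N^L$ and a number $\omega$ with $1\le\omega\le(512N/\delta^2)^{L/2}$, both independent of $\vartheta$, and a weighted system $B$ of size $(2^{L+2}-3)N$ with weights at most $\omega/\vartheta$ and $\|B-I\|_2\le\delta$, for which the following holds. There are $N$ orthonormal vectors of $1$-norm at most $\omega$, called inputs, such that for every input $z$ and every $\theta\in(\lambda\vartheta,\vartheta]$ the iterates $y_0=z,y_1,\dots$ satisfy:
\begin{enumerate}
\item[\rm(a)] $y_D=0$, and all $D$ blocks are orthonormal;
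\item[\rm(b)] $\mu(y_{D-1})=1/\omega$, and $\mu(y_k)\ge4/\omega$ for $k<D-1$;
\item[\rm(c)] $z^Ty_{D-1}\ge0$, and $y_{D-1}$ is orthogonal to the other inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
For $L=0$, take $B=I$ with unit weights, the coordinate vectors as inputs, and $D=\omega=1$.

\emph{Construction.} Given the system for $L$, place two copies of it on disjoint coordinates and call their rows old. For $1\le t\le N$, let $z_t$ be the $t$-th input of copy $t\bmod2$. Add $3N$ coordinate vectors $f_t,v_t,o_t$, and put
\[
\gamma_t=\frac\delta2\lambda^t\quad(0\le t<N),\qquad\gamma_N=\frac\delta{16},\qquad\beta_t=\sqrt{\delta^2-\gamma_t^2}.
\]
Note that $\lambda\ge1/2$, that $\beta_t^2\ge3\delta^2/4$, and that $\lambda\gamma_t\ge4\gamma_N$ for $t<N$. The new rows are $o_t$, $v_t$ and
\[
u_t=\alpha_tf_t+\gamma_tz_t-\frac{\gamma_t^2}{\beta_t}v_t,
\]
where $\alpha_t>0$ makes $u_t$ a unit vector. Their weights are
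\[
w(o_t)=\omega,\qquad w(v_t)=\frac{\omega\beta_t}{\vartheta\gamma_N},\qquad w(u_t)=\frac{\omega}{\vartheta\gamma_{t-1}}.
\]
Since $\|u_t\|_1\le2+\omega\le w(u_t)$, condition \eqref{adm} holds. The vector $\gamma_tz_t+\beta_tv_t$ has length $\delta$ and is orthogonal to $u_t$. Therefore
\[
q_t=u_t-\gamma_tz_t-\beta_tv_t=\alpha_tf_t-\frac{\delta^2}{\beta_t}v_t
\]
satisfies $u_t^Tq_t=1$ and $\|q_t\|_2^2=1+\delta^2$. For a Hadamard matrix $(h_{jt})$ of order $N$ with entries $\pm1$, the vectors
\[
Z_j=\gamma_0o_j+\sum_{t=1}^Nh_{jt}q_t,\qquad1\le j\le N,
\]
are orthogonal and have a common length $\zeta\in[\sqrt N,\sqrt{2N}]$. The new inputs are $Z_j/\zeta$, and the new parameters are
\[
D'=ND+1,\qquad\omega'=\zeta\omega/\gamma_N.
\]
These satisfy the stated bounds for $L+1$, and the size is $(2^{L+3}-3)N$. All weights are at most $\omega'/\vartheta$, and $\|Z_j/\zeta\|_1\le\sqrt{2N+1}\le\omega'$.

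\emph{The first step.} We follow the run from $Z_j$, write $h_t=h_{jt}$, and multiply all scores by $\omega/\vartheta$. If the largest score is then $s/\vartheta$, the threshold lies in $(\lambda s,s]$.

At $Z_j$, the row $o_j$ has score $\gamma_0/\vartheta$, the row $u_i$ has score $\gamma_{i-1}$, and $v_i$ has score $\gamma_N\delta^2/\beta_i^2\le4\gamma_N/3$. All other scores vanish. The block is thus the orthonormal pair $\{o_j,u_1\}$, and the next iterate is $E_1$, where
\[
E_t=-h_t\gamma_tz_t+F_t,\qquad F_t=-\sum_{i\le t}h_i\beta_iv_i+\sum_{i>t}h_iq_i.
\]

\emph{The steps from $E_t$.} Let $y_0=z_t,\dots,y_D=0$ be the run of the copy containing $z_t$. We show that the iterates from $E_t$ on are $-h_t\gamma_ty_k+F_t$ for $0\le k<D$. The old rows are orthogonal to $F_t$, so at such a point their largest score is $\gamma_t\omega\mu(y_k)/\vartheta$. The rows $o_i$ have score zero. Since $\|y_k\|_2\le1$, the remaining scores are
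\[
\begin{array}{ll}
v_i,\ i\le t:&\gamma_N,\\[2pt]
v_i,\ i>t:&\gamma_N\delta^2/\beta_i^2\le4\gamma_N/3,\\[2pt]
u_i,\ i\le t:&\gamma_{i-1}|h_i\gamma_i^2-h_t\gamma_t\gamma_iz_i^Ty_k|\le\delta^3/4\le\gamma_N/2,\\[2pt]
u_i,\ i>t:&\gamma_{i-1}|h_i-h_t\gamma_t\gamma_iz_i^Ty_k|\le2\gamma_t.
\end{array}
\]
If $k<D-1$, then by (b) the threshold exceeds $4\lambda\gamma_t\ge2\gamma_t$. No new row is selected, and the copy takes its own step.

If $k=D-1$, then by (c) the score of $u_i$ is exactly $\gamma_{i-1}$ for $i>t$. The largest score is $\gamma_t/\vartheta$ and is attained by an old row, so the threshold lies in $(\lambda\gamma_t,\gamma_t]$. For $t<N$, the last block of the copy is joined by $u_{t+1}$ alone. This row is orthogonal to the copy, because $z_{t+1}$ lies in the other one. Hence the block is orthonormal, and the next iterate is
\[
F_t-h_{t+1}u_{t+1}=E_{t+1}.
\]
For $t=N$, the last block of the copy is joined by exactly $v_1,\dots,v_N$. The block is again orthonormal, and the next iterate is zero. This proves (a) with $D'=ND+1$.

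In the original units, the largest score is $\gamma_N/\omega$ at the last step and at least $4\gamma_N/\omega$ at every earlier step. Division by $\zeta$ gives (b). The last nonzero iterate is $-h_N\gamma_Ny_{D-1}+F_N$. Its inner product with $Z_{j'}$ is $\delta^2\sum_ih_{ji}h_{j'i}$, which gives (c).

\emph{Conditioning.} Put $u_t$ in the row position of $f_t$, and the other new rows in their own positions. Over the whole recursion, the nonzero rows of $B-I$ have the form
\[
\Big[(\alpha_t-1)f_t-\frac{\gamma_t^2}{\beta_t}v_t\Big]+\gamma_tz_t.
\]
The brackets have disjoint supports. Their lengths are at most $\delta/2$, since $\gamma_t^2/\beta_t\le\delta/\sqrt{12}$ and $1-\alpha_t\le\delta^2/3$. The inputs of any copy are supported on the coordinates created last in that copy, and each input is used at most once. So all the vectors $z_t$ that occur are orthonormal, and $\|B-I\|_2\le\delta/2+\delta/2$.
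\end{proof}

We call the systems of Lemma \ref{delay} \emph{delay systems}. From now on, $c$ and $C$ denote positive constants that depend only on $p$, $\nu$ and $\kappa_0$ and may change from line to line.

\subsection{A slow system for a given greedy parameter}
In the first example, $M$ heavy rows are selected one at a time in cyclic order, and each of them starts a full run of a delay system.

\begin{theorem}\label{lower}
Fix $p\in[1,\infty)\setminus\{2\}$, an integer $\nu\ge1$ and $\kappa_0>1$. Let $2\le m\le n\le m^\nu$, $\kappa\ge\kappa_0$ and $\eta\in(0,1]$. Then there are $A\in\R^{m\times n}$ of full row rank with unit rows and $\cond(A)\le\kappa$, and $b\in\R^m$, such that FGBK started at $x_0=0$ selects only orthonormal blocks and satisfies
\[
\IT(\varepsilon)\ge c\,\kappa^2\big(1+\eta^{2/p}mn^{|1-2/p|}\big)\ln\frac1\varepsilon\qquad\text{for all }0<\varepsilon\le\frac12.
\]
\end{theorem}

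\begin{proof}
Put $X=\theta^2mW^2$, and define $\phi\in(0,\pi/2)$ by $\cot(\phi/2)=\kappa/\sqrt{\kappa_0}$. Then
\begin{equation}\label{phi}
\ln\frac1{\cos\phi}=\ln\frac{\kappa^2+\kappa_0}{\kappa^2-\kappa_0}\le\frac{C}{\kappa^2}.
\end{equation}
Let $X_0$ be a large constant, to be fixed below. If $X\le X_0$, take the rows $e_1$, $\cos\phi\,e_1+\sin\phi\,e_2$, $e_3,\dots,e_m$ and the initial error $e_2$. The condition number is $\cot(\phi/2)$. Exactly one residual is nonzero at each step, and the error after $k$ steps has norm $\cos^k\phi$. The claim follows from \eqref{phi}.

Now let $X>X_0$. Since $X\le m^{\nu+1}$ and $p\ne2$, both $m$ and $W$ are as large as we wish when $X_0$ is large.

\emph{Construction.} Fix $\delta\le1/10$ with $(1+\delta)/(1-\delta)\le\sqrt{\kappa_0}$. Put $\vartheta=\theta$, $L=2\nu$ and $Y=\max\{1,\theta^2W^2\}$. Let $N$ be the largest power of two with $N^L\le Y$. As $Y\le m^\nu$, we have $N\le\sqrt m$, and Lemma \ref{delay} gives $D\ge2^{-L}Y$ and $\omega^2\le CY$. For a small constant $c_1>0$, set
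\[
Q=\Big\lfloor\frac{c_1X}{YN}\Big\rfloor,\qquad M=QN,\qquad\rho=(\cos\phi)^{2/M}.
\]
We have $X/(YN)\ge\min\{X,\sqrt m\}$. Once $c_1$ is fixed, we can therefore choose $X_0$ so that $Q$ exceeds any given constant. In particular, $Q\ge2$ and $MD\ge cX$.

Take $Q$ delay systems on disjoint coordinates. Enumerate their inputs as $z_j$, with $j$ taken modulo $M$, so that $z_j$ belongs to system $j\bmod Q$. Add $M$ coordinate vectors $f_j$ and the rows
\[
u_j=\sin\phi\,f_j+\cos\phi\,z_j,\qquad w(u_j)=\frac{\rho\,\omega}{\theta\cos\phi}.
\]
Condition \eqref{adm} holds because $w(u_j)\ge\omega$ and $\|u_j\|_1\le1+\omega$. If $B_0$ is the direct sum of the delay systems and $Z$ has the rows $z_j^T$, the resulting matrix is
\[
B=\begin{pmatrix}B_0&0\\0&I\end{pmatrix}\begin{pmatrix}I&0\\\cos\phi\,Z&\sin\phi\,I\end{pmatrix}.
\]
Since $ZZ^T=I$, the squared singular values of the second factor belong to $\{1,1\pm\cos\phi\}$. Hence $\cond(B)\le\sqrt{\kappa_0}\cot(\phi/2)=\kappa$.

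The size is $R\le2^{L+2}M$, and the weights are at most $\bar w=\omega/(\theta\cos\phi)$. Thus
\[
R\Big(1+\frac{\bar w^2}{W^2}\Big)\le Cc_1\frac XY\Big(1+\frac{Y}{\theta^2W^2}\Big)\le2Cc_1m,
\]
with $C$ independent of $c_1$. We fix $c_1$ so that \eqref{budget} holds. By Lemma \ref{real}, it suffices to find a slow run of $B$.

\emph{The run.} Start from $E_0$, where
\[
E_t=\rho^t\Big(-\sin\phi\cos\phi\,z_t+\sum_{i=1}^M\rho^if_{t+i}\Big).
\]
We claim that $D$ steps lead from $E_t$ to $E_{t+1}$. Let $y_k$ be the run of the delay system from $z_t$, and consider $E_t$ with $z_t$ replaced by $y_k$. At this point the largest score of the delay rows is $s=\rho^t\sin\phi\cos\phi\,\mu(y_k)$. Using $\cos^2\phi=\rho^M$, we find that the score of $u_{t+i}$ is
\[
\theta s\cdot\frac{|\rho^i-\rho^Mz_{t+i}^Ty_k|}{\rho\,\omega\mu(y_k)},\qquad1\le i\le M.
\]
For $k<D-1$, the fraction is at most $1/2$ by (b), so the delay system takes its own step. For $k=D-1$, by (b) and (c), it equals $\rho^{i-1}$ if $i<M$ and is at most $\rho^{M-1}$ if $i=M$. Hence $u_{t+1}$ alone joins the last block, and it is orthogonal to that block. The next iterate is
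\[
\rho^t\Big(\sum_{i=1}^M\rho^if_{t+i}-\rho\sin\phi\,u_{t+1}\Big)=E_{t+1},
\]
as claimed.

The error is nonincreasing and $\|E_t\|_2=\rho^t\|E_0\|_2$. Therefore $\IT(\varepsilon)>tD$ for every integer $t\ge0$ smaller than
\[
T=\frac{M\ln(1/\varepsilon)}{2\ln(1/\cos\phi)}\ge cM\kappa^2\ln\frac1\varepsilon.
\]
For large $X_0$ we have $T\ge2$, so $\IT(\varepsilon)\ge TD/2\ge c\kappa^2(1+X)\ln(1/\varepsilon)$.
\end{proof}

Theorems \ref{upper} and \ref{lower} prove \eqref{main}. On the same system, the choice $p=2$ with any greedy parameter needs at most $\lceil2\kappa^2(1+m)\ln(1/\varepsilon)\rceil$ iterations. For fixed $\eta$, the $p$-norm rule is thus slower by a factor of order at least $n^{|1-2/p|}$, even if $m=n$ and $\cond(A)\le1.01$.

Some bound on $n$ in terms of $m$ is necessary. If $m=2$, one residual is zero forever after the first single-row step. So $\xi_k=r_k$ at all steps but one, and the number of iterations is bounded independently of $n$.

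\subsection{A slow system for an interval of greedy parameters}
The first example is fitted to one value of $\eta$. The second contains a delay system for each short range of values, and its first step activates the one that matches the value in use.

\begin{theorem}\label{tuned}
Fix $p\in[1,\infty)\setminus\{2\}$, an integer $\nu\ge1$ and $\kappa_0>1$. Let $2\le m\le n\le m^\nu$ and $\eta_0\in(0,1]$. Then there are $A\in\R^{m\times n}$ of full row rank with unit rows and $\cond(A)\le\kappa_0$, and $b\in\R^m$, such that for every constant $\eta\in[\eta_0,1]$, FGBK started at $x_0=0$ satisfies
\[
\IT(1/2)\ge\eta_0^{2/p}\,m\,n^{|1-2/p|}\exp\big(-C\sqrt{\ln m}\big).
\]
The same bound holds with the exact block projection in place of the averaged update.
\end{theorem}

\begin{proof}
Put $\theta_0=\eta_0^{1/p}$, $X=\theta_0^2mW^2\le m^{\nu+1}$ and $s=\sqrt{\ln m}$. Any system with $b\neq0$ has $\IT(1/2)\ge1$. By enlarging $C$, we may therefore assume that $m$ is large, that $W\ge30$, and that $X\ge e^{C_1s}$ for a constant $C_1>0$ chosen below.

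Fix $\delta\le1/10$ with $(1+3\delta)/(1-3\delta)\le\kappa_0$. Let $N$ be the power of two in $[e^s,2e^s)$, and let $L\ge0$ be the largest integer with $N^L\le Xe^{-C_1s}$. Define $J\ge0$ by $\lambda^{J+1}<\theta_0\le\lambda^J$. Then $L\le(\nu+1)s$. Also $J\le CN\ln m$, because $\theta_0^{-2}\le m^{\nu+1}$.

\emph{Construction.} For $0\le j\le J$, take a delay system with $\vartheta=\lambda^j$ on its own coordinates, and let $z_j$ be one of its inputs. All these systems have the same $D$ and $\omega$. Put $z_{-1}=0$, and let $\Delta$ have the rows $\delta(z_j-z_{j-1})^T$, $0\le j\le J$. The absolute row sums of $\Delta\Delta^T$ are at most $4\delta^2$. By the binomial series,
\[
S=(I-\Delta\Delta^T)^{1/2}
\]
differs from $I$ by at most $4\delta^2$ in both the spectral norm and the maximum row sum norm. With $B_0$ the direct sum of the delay systems, set
\[
B=\begin{pmatrix}B_0&0&0\\\Delta&S&0\\0&0&1\end{pmatrix}.
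\]
Then $\|B-I\|_2\le3\delta$, so $\cond(B)\le\kappa_0$. The middle rows $u_0,\dots,u_J$ are orthonormal. Give them and the last row $f$ the weights
\[
w(u_j)=\frac{4\omega}{\delta\lambda^j},\qquad w(f)=\bar w=\frac{16\omega\sqrt{J+1}}{\delta\theta_0}.
\]
Condition \eqref{adm} holds since $\|u_j\|_1\le2\delta\omega+2$, and $\bar w$ is the largest weight.

The size is $R\le(J+1)2^{L+2}N$. The bounds on $L$, $J$ and $\omega$ give $R\le e^{C_2s}$ and $R\bar w^2\le e^{C_2s}N^L/\theta_0^2$, with $C_2$ independent of $C_1$. With $C_1=C_2+1$, it follows that
\[
R\big(1+\bar w^2/W^2\big)\le e^{C_2s}+me^{-s}\le m/2700
\]
for large $m$. Hence Lemma \ref{real} applies, and the matrix it produces does not depend on $\eta$.

\emph{The run.} Start from $E_0=(0,\,S^{-1}\mathbf 1,\,2\sqrt{J+1})$, where $\mathbf 1$ is the vector of ones. Its last entry is at least $\|E_0\|_2/\sqrt2$. Multiply all scores by $4\omega/\delta$. At $E_0$, the delay rows have score zero, $u_i$ has score $\lambda^i$, and $f$ has score $\theta_0/2$.

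Given $\theta\in[\theta_0,1]$, choose $j\le J$ with $\theta\in(\lambda^{j+1},\lambda^j]$. The first block is $\{u_0,\dots,u_j\}$. The rows of $\Delta$ telescope, so the next iterate is
\[
E_1=E_0-\sum_{i\le j}u_i=-\delta z_j+F,
\]
where $F$ vanishes on the coordinates of the delay systems.

Let $y_k$ be the run of the $j$-th delay system from $z_j$. For $k<D$, consider the point
\[
-\delta y_k+F=E_1+\delta(z_j-y_k).
\]
By (b), the threshold there is at least $4\theta>2\lambda^j$. For $i<j$, the row $u_i$ is orthogonal to $E_1$ and to the $j$-th delay system, so its score is zero. For $i\ge j$, its score is at most $(1+2\delta)\lambda^i\le2\lambda^j$. The score of $f$ is still $\theta_0/2$, and the other delay systems have score zero. Thus the $j$-th delay system performs its $D$ steps undisturbed.

All these blocks are orthonormal, and none of them changes the last entry of the iterate. Consequently
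\[
\IT(1/2)>D\ge N^L>Xe^{-C_1s}/N\ge Xe^{-Cs}.\qedhere
\]
\end{proof}

By \eqref{ITupper}, the fixed choice $\eta=\eta_0$ halves the error in $O(1+\eta_0^{2/p}mn^{|1-2/p|})$ iterations on every system with unit rows and condition number at most $\kappa_0$. In the worst case over the class of Theorem \ref{tuned}, choosing the best constant $\eta\in[\eta_0,1]$ for each pair $(A,b)$ therefore gains at most a factor $\exp(C\sqrt{\ln m})$.

\section{Conclusions}\label{sec4}
For fixed $p\neq2$, the worst-case iteration count of FGBK has been determined up to a constant factor, jointly in $m$, $n$, $\eta$, $\kappa$ and $\varepsilon$. This holds for matrices of full row rank with unit rows, with $n$ polynomially bounded in $m$ and $\kappa$ bounded away from one. The factor $n^{|1-2/p|}$ is attained on nearly orthogonal matrices. It remains with exact block projections and, up to a subpolynomial factor, under tuning of a constant $\eta\ge\eta_0$, so it is caused by the selection rule.

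For a fixed greedy parameter, $p=2$ is thus the only exponent whose worst case carries no additional power of $n$. The constants in the lower bounds are small, and the results do not rule out the gains from a small $p$ reported in \cite{XYZ} on particular matrices. Parameters $\eta$ or $p$ that change during the run are not covered.

\end{document}
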